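\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sk}{\mathcal{S}^{n,k}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\numberwithin{theorem}{section}

\title{Sharp Bounds on the Higher Eigenvalues of $k$-Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A real symmetric $n\times n$ matrix is $k$-\emph{locally PSD} if its $k\times k$ principal submatrices are positive semidefinite. Blekherman, Dey, Shu and Sun found the optimal bound on the smallest eigenvalue of such a matrix, using a hyperbolicity cone $H(e_k^n)$. We extend their theorem to the $j$-th smallest eigenvalue. We first show that their bound in terms of the trace improves by an explicit factor $\gamma_j$, where $\gamma_1=1$, $\gamma_2=8/\pi^2$, $\gamma_3=3/4$ and $\gamma_j\to2/\pi$. Every $\gamma_j$ is best possible. We also find the exact limit when $k$ is proportional to $n$ and $1\ll j\ll n$. We then determine the extremal $j$-th eigenvalue up to constant factors whenever $j+k\le(1-\delta)n$, normalizing by the trace or by any unitarily invariant norm. As consequences, the normalized Frobenius distance to the PSD cone is $1-\Theta(k\Lambda/n)$, where $\Lambda=\min\{k,\log(en/k)\}$, and $H(e_k^n)$ exceeds the best convex relaxation of the spectra by a factor $\Theta(\sqrt\Lambda)$.
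\end{abstract}

\maketitle

\section{Introduction}
\subsection{Eigenvalues of $k$-locally positive semidefinite matrices}
Large semidefinite programs are often relaxed by asking only that small principal submatrices be positive semidefinite (PSD). The negative eigenvalues of the resulting matrices measure what is lost. For $2\le k\le n$, let
\[
\Sk=\{M\in\Sym_n : M|_S\succeq0\text{ for all }S\subseteq[n]\text{ with }|S|=k\}.
\]
Blekherman, Dey, Shu and Sun \cite{BDSS} observed that the eigenvalues $\lambda_1(M)\le\dots\le\lambda_n(M)$ of $M\in\Sk$ form a point of the convex cone
\[
H(e_k^n)=\{x\in\R^n: e_1(x)\ge0,\dots,e_k(x)\ge0\},
\]
where $e_\ell$ is the $\ell$-th elementary symmetric polynomial. They proved \cite[Theorem 2.1 and the remark after it]{BDSS} that
\begin{equation}\label{eq:old}
\min_i x_i\ge-\theta\, e_1(x)\quad\text{for all }x\in H(e_k^n),\qquad \theta:=\frac{n-k}{n(k-1)}\le\frac1{k-1}\le\frac2k .
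\end{equation}
Thus $\lambda_1(M)\ge-\theta\tr M$. Equality holds for $G(n,k)=\frac{k}{k-1}I-\frac1{k-1}\vec1\vec1^{\top}$, and their theorem says that this matrix stays extremal when the trace is replaced by any unitarily invariant norm.

The matrix $G(n,k)$ has one negative eigenvalue, while a matrix in $\Sk$ can have $n-k$ of them \cite{BDMS,JMPP}. Much less is known about the size of the others. Kozhasov \cite{Koz} showed that the set of spectra is not convex for $(n,k)=(4,2)$. Acevedo, Blekherman, Debus, Lee and Riener \cite{A1,A2} described that case completely and proved non-convexity for all $2\le k\le n-2$. They also solved extremal problems for spectra with two or three distinct values, in cases with $k\in\{2,n-2\}$ or small $n$. For matrices with bounded entries, related bounds come from projection constants \cite{STW} and from random submatrices \cite{BCJ}. For general $n$ and $k$, the strongest constraint on the higher eigenvalues that we know of remains membership in $H(e_k^n)$.

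\subsection{Diagonal rescaling}
The cone $\Sk$ is preserved by $M\mapsto DMD$ for diagonal $D$, a symmetry that the hyperbolic relaxation does not use. For $M\in\Sk$ and $v\in\R^n$, put
\[
|v|_M=\sum_{a=1}^n\sqrt{M_{aa}}\,|v_a| .
\]
If $M_{aa}=0$, then row $a$ of $M$ vanishes, and we set $D_{aa}=0$. Otherwise set $D_{aa}=|v_a|^{1/2}M_{aa}^{-1/4}$. The vector $w$ with $w_a=\operatorname{sgn}(v_a)|v_a|^{1/2}M_{aa}^{1/4}$ satisfies $w^\top DMDw=v^\top Mv$ and $\|w\|^2=\tr(DMD)=|v|_M$. Applying \eqref{eq:old} to $DMD$ gives:

\begin{observation}\label{obs}
If $M\in\Sk$, then $v^\top Mv\ge-\theta|v|_M^2$ for every $v\in\R^n$.
\end{observation}

With $1/(k-1)$ in place of $\theta$, this is a case of Oliveira's transfer principle \cite{Oli}. The bound is weakest for vectors that are flat relative to the diagonal of $M$, and a subspace of dimension at least two cannot consist of flat vectors. This suggests two questions.
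\begin{itemize}
\item \emph{How negative can $\lambda_j(M)$ be for $M\in\Sk$ and $j\ge2$?}
\item \emph{How much larger is $H(e_k^n)$ than the convex hull of the spectra?}
\end{itemize}
We answer the first question with sharp constants in two asymptotic regimes, and up to constant factors whenever $j+k\le(1-\delta)n$. We answer the second up to absolute constants for all $n$ and $k$.

\subsection{Notation}
We write $\bar\lambda_j(M)=\frac1j\sum_{i\le j}\lambda_i(M)$, so that $\lambda_j\ge\bar\lambda_j$. The positive and negative parts of $M$ are $M_\pm\succeq0$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal F$ consist of the trace and the unitarily invariant norms. For $F\in\mathcal F$ put $f(x)=F(\diag x)$, and let $\varphi(j)$ be the value of $F$ on an orthogonal projection of rank $j$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\asymp$ for equality up to such constants, and $\asymp_\delta$ if they depend on $\delta$.

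Section \ref{sec:main} states the results and Section \ref{sec:open} lists what remains open. Section \ref{sec:pre} collects tools, and the proofs fill the later sections.

\section{Main results}\label{sec:main}
\subsection{Bounds on the $j$ smallest eigenvalues of matrices in $\Sk$}
Let $u$ be uniform on the unit sphere of $\R^j$, and define
\[
\gamma_j=j\,(\E|u_1|)^2=\frac j\pi\left(\frac{\Gamma(j/2)}{\Gamma((j+1)/2)}\right)^2 .
\]
Then $\gamma_1=1$, $\gamma_2=8/\pi^2$ and $\gamma_3=3/4$. For $j\ge2$ we have $2/\pi<\gamma_j<1$, and $\gamma_j\to2/\pi$. These numbers are familiar from the $1$-summing norm of Euclidean space \cite{Gor} and the PSD Grothendieck problem \cite{BOV}, and our proof uses the same average over the sphere.

\begin{theorem}\label{thm:main}
Let $2\le k<n$ and $1\le j<n$. Every $M\in\Sk$ satisfies
\[
\lambda_j(M)\ \ge\ \bar\lambda_j(M)\ \ge\ -\gamma_j\,\frac{n-k}{n(k-1)}\,\tr M .
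\]
More generally, if $F\in\mathcal F$ and $F(M)=1$, then
\[
\bar\lambda_j(M)\ge\frac{-1}{f(-1,\dots,-1,\beta_j,\dots,\beta_j)},\qquad \beta_j=\frac{j+(\gamma_j\theta)^{-1}}{n-j},
\]
where $-1$ is repeated $j$ times.
\end{theorem}

Since $\beta_1=k/(n-k)$, the case $j=1$ is exactly \cite[Theorem 2.1]{BDSS}. To discuss sharpness, let $g$ be a standard normal variable and define
\begin{gather*}
m_j(n,k)=\max\{-\lambda_j(M):M\in\Sk,\ \tr M=1\},\\
\psi(p)=\max_{t\ge0}\big[(1-p)t^2-\E(t-|g|)_+^2\big]\qquad(0<p<1).
\end{gather*}
The function $\psi$ is finite, positive and convex, hence continuous.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$, with $j$ and $k$ depending on $n$.
\begin{enumerate}
\item[(a)] If $j/k\to0$ and $k/n\to0$, then $m_j(n,k)=(1+o(1))\gamma_j\theta$. In particular, no $\gamma_j$ in Theorem \ref{thm:main} can be replaced by a smaller number depending only on $j$.
\item[(b)] If $k/n\to p\in(0,1)$, $j\to\infty$ and $j/n\to0$, then $n\,m_j(n,k)\to\psi(p)$.
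\end{enumerate}
\end{theorem}

For comparison, $n\,m_1(n,k)\to(1-p)/p$, whereas $\psi(p)\sim\frac{2}{\pi p}$ as $p\to0$ and $\psi(p)\sim\frac{2\pi}3(1-p)^3$ as $p\to1$.

\begin{remark}
The factor $\gamma_j$ cannot be obtained from $H(e_k^n)$. Fix $j$ and $\beta\in(0,1)$, and let $k\to\infty$ and $k/n\to0$. Let $x$ have $j$ entries equal to $1-\beta n/k$, and all others equal to $1$. Uniformly in $\ell\le k$,
\[
\frac{e_\ell(x)}{\binom n\ell}=\sum_{i=0}^j\binom ji\Big(-\frac{\beta n}k\Big)^i\frac{\binom\ell i}{\binom ni}=\Big(1-\frac{\beta\ell}k\Big)^j+o(1)>0 .
\]
So $x\in H(e_k^n)$, although its $j$ smallest entries equal $-(\beta+o(1))\theta e_1(x)$.
\end{remark}

\subsection{The order of magnitude of the $j$-th eigenvalue}
Once $j$ exceeds $k$, the eigenvalues must decay. Define
\[
\Lambda(j)=\min\Big\{k,\log\frac{ej}k\Big\}\quad(j\ge k),\qquad
\omega_j=\begin{cases}1/k& j\le k,\\ 1/\sqrt{jk\Lambda(j)}& j\ge k.\end{cases}
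\]

\begin{theorem}\label{thm:order}
For $2\le k\le n$, $j\in[n]$ and $M\in\Sk$, we have $\bar\lambda_j(M)\ge-40\,\omega_j\tr M$. If $\delta>0$ and $j+k\le(1-\delta)n$, then $m_j(n,k)\asymp_\delta\omega_j$, and for every unitarily invariant norm $F$,
\[
\max\{-\lambda_j(M):M\in\Sk,\ F(M)=1\}\ \asymp_\delta\ \Big(\varphi(j)+\frac{\varphi(n)}{n\omega_j}\Big)^{-1}.
\]
A single matrix attains these orders, after scaling, for all $F\in\mathcal F$.
\end{theorem}

Some restriction on $j+k$ is necessary, since interlacing gives $\lambda_j(M)\ge0$ when $j+k>n$.

The same method applies to the distance
$d(n,k)=\max\{\|M_-\|_F:M\in\Sk,\ \|M\|_F=1\}$
from $\Sk$ to the PSD cone, studied in \cite{BDMS,BDSS,BKN}.

\begin{corollary}\label{cor:dist}
For all $2\le k\le n$, we have $1-d(n,k)\asymp\frac kn\min\{k,\log\frac{en}k\}$.
\end{corollary}

The bound $d(n,k)\le\frac{n-k}{n+k-2}$ of \cite{BDMS} gives only $1-d(n,k)\ge ck/n$. The distance bound of \cite{BDSS} is aimed at large $k$, and exceeds $1$ when $k=o(n)$.

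\subsection{The gap of the hyperbolic relaxation}
Let $\mathcal K$ be the convex hull of all vectors of eigenvalues, in any order, of trace-one matrices in $\Sk$. Let $\mathcal H=\{x\in H(e_k^n):e_1(x)=1\}$, so that $\mathcal K\subseteq\mathcal H$. Define $\operatorname{gap}(n,k)$ as the least $\rho\ge1$ with $\mathcal H-\frac1n\vec1\subseteq\rho(\mathcal K-\frac1n\vec1)$.

\begin{theorem}\label{thm:gap}
For all $2\le k\le n$, we have $\operatorname{gap}(n,k)\asymp\sqrt{\min\{k,\log(en/k)\}}$.
\end{theorem}

It was shown in \cite{BDSS} that the relaxation is not exact for $2\le k\le n-2$. By Theorem \ref{thm:gap}, it is within a bounded factor of the best convex relaxation exactly when $\min\{k,n/k\}$ is bounded.

\section{Conclusions and open questions}\label{sec:open}
The cone $H(e_k^n)$ gives the right bound for $\lambda_1$. It misses a constant factor for $\lambda_2$, and an unbounded factor further along the spectrum.

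Our results are not sharp everywhere. We do not determine the order of $m_j(n,k)$ when $j+k=(1-o(1))n$. For particular values of $n,k,j$, membership in $H(e_k^n)$ can give a better numerical bound than ours. We also do not know the limit of $n\,m_j(n,k)$ for fixed $j\ge2$ and $k/n\to p$, or the sharp constant when $j$ is proportional to $k$. Finally, is there an explicit convex set that approximates $\mathcal K$ within an absolute factor?

\section{Preliminaries}\label{sec:pre}
\subsection{Random matrices and frames}
We use the following known results.
\begin{enumerate}
\item[(P1)] \cite[Theorem 4.6.1]{Ver} Let $\Gamma$ be an $N\times s$ matrix whose independent rows are standard Gaussian, or uniform on $\{\pm1\}^s$, or uniform on the sphere of radius $\sqrt s$. All three laws are isotropic and sub-Gaussian with an absolute constant. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
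\[
\|\tfrac1N\Gamma^\top\Gamma-I\|\le\max\{\epsilon,\epsilon^2\},\qquad\epsilon=C(\sqrt s+t)/\sqrt N .
\]
\item[(P2)] \cite[Sections 4.2 and 4.4]{Ver} For $0<\epsilon\le1$, the unit sphere of $\R^s$ has an $\epsilon$-net of size at most $(3/\epsilon)^s$. For any matrix $A$, $\|A\|\le2\max u^\top Av$, where $u,v$ range over $\frac14$-nets.
\item[(P3)] \cite{CCKS} If $N\ge4$ is a power of $4$, then $\R^N$ has $N/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm N^{-1/2}$.
\item[(P4)] (Gaussian Poincar\'e inequality) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
\end{enumerate}

The next lemma is the standard net argument for almost Euclidean sections \cite{FLM}. Let $\xi_j=\sqrt j\,u_1$, with $u$ uniform on the unit sphere of $\R^j$.

\begin{lemma}\label{lem:subspace}
Let $h:\R\to\R$ be Lipschitz and $\eta>0$. There is an integer $K$ such that for every $j$, with $m=Kj$, some $j$-dimensional subspace $V\subseteq\R^m$ satisfies
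\[
\Big|\frac1m\sum_ah(v_a)-\E h(\xi_j)\Big|\le\eta\quad\text{for all }v\in V\text{ with }\|v\|^2=m .
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be $m\times j$ with independent rows uniform on the sphere of radius $\sqrt j$, and let $\epsilon$ be small. For a unit vector $u$, Hoeffding's inequality for sub-Gaussian variables shows that $\frac1m\sum_ah((\Gamma u)_a)$ is within $\epsilon$ of $\E h(\xi_j)$, except with probability $2e^{-c_h\epsilon^2m}$. For large $K$, by (P1) and (P2), some $\Gamma$ has this property on an $\epsilon$-net and has all singular values in $(1\pm\epsilon)\sqrt m$. Let $V$ be its range. Each $v\in V$ of norm $\sqrt m$ is within $C\epsilon\sqrt m$ of $\Gamma u$ for a net point $u$. The two averages of $h$ then differ by at most $C\epsilon\operatorname{Lip}(h)$.
\end{proof}

\subsection{Linear algebra}
If $F$ is a unitarily invariant norm, then $f$ is convex, symmetric, and nondecreasing in the absolute value of each coordinate. In particular, replacing a group of coordinates by their average does not increase $f$. We also use that $M'\preceq M$ implies $\lambda_i(M')\le\lambda_i(M)$, and von Neumann's inequality $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$ for singular values in decreasing order. See \cite{HJ}.

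Our examples are built by repeating the rows and columns of a smaller matrix. Let $m\le n$ and $r=\lfloor n/m\rfloor$. Fix $m$ disjoint blocks of size $r$ in $[n]$, and let $T:\R^n\to\R^m$ sum the coordinates in each block. For $B\in\Sym_m$ define $B^\sharp=I+T^\top BT$.

\begin{lemma}\label{lem:blow}
The eigenvalues of $B^\sharp$ are the numbers $1+r\lambda_i(B)$, together with $n-m$ ones. If $y^\top By\ge-\|y\|_1^2/k$ for all $y$, then $B^\sharp\in\Sk$.
\end{lemma}
\begin{proof}
We have $TT^\top=rI$. If $x$ has at most $k$ nonzero entries, then $\|Tx\|_1^2\le\|x\|_1^2\le k\|x\|^2$.
\end{proof}

The next lemma uses the trace decrement of pivoted Cholesky factorization; see \cite{CETW}.

\begin{lemma}\label{lem:pivot}
Let $k\ge2$ and $k'=\lfloor k/2\rfloor+1$.
\begin{enumerate}
\item[(i)] If $M\in\Sk$ and $\tr M=1$, there is $M'\in\mathcal S^{n,k'}$ with $M'\preceq M$ and $\|M'\|_F^2\le2/k$.
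\item[(ii)] If $x\in\mathcal H$, there is $x'\in H(e_{k'}^n)$ with $x'\le x$ entrywise and $\|x'\|^2\le2/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $A\in\mathcal S^{n,\ell}$ be nonzero, with $\ell\ge2$ and $\tr A\le1$. Some column $A_a$ with $A_{aa}>0$ has $\|A_a\|^2/A_{aa}\ge\|A\|_F^2/\tr A$. The Schur complement $A-A_aA_a^\top/A_{aa}\preceq A$ lies in $\mathcal S^{n,\ell-1}$, and its trace is at most $\tr A-\|A\|_F^2$. Iterate this step, starting from $M$. The first $\lceil k/2\rceil$ matrices, including $M$, lie in $\mathcal S^{n,k'}$. If all had squared Frobenius norm above $2/k$, the next would lie in $\mathcal S^{n,1}$ and have negative trace, which is impossible.

(ii) Let $z\in H(e_\ell^n)$ be nonzero, with $\ell\ge2$ and $e_1(z)\le1$. Then $e_1(z)^2\ge\|z\|^2>0$. Put $Z=\diag(z)-zz^\top/e_1(z)$ and $q(s)=\prod_i(1+sz_i)$. The matrix determinant lemma gives
\[
\det(I+sZ)=\frac{q(s)}{e_1(z)}\sum_i\frac{z_i}{1+sz_i}=\frac{q'(s)}{e_1(z)} .
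\]
So the eigenvalues of $Z$, ordered like the entries of $z$, form a vector $z'\in H(e_{\ell-1}^n)$ with $z'\le z$ and $e_1(z')\le e_1(z)-\|z\|^2$. Now iterate as in (i).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
Let $v^1,\dots,v^j$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$. Put $\alpha_i=\max\{-\lambda_i,0\}$ and $S=\sum_{i\le j}\alpha_i$. For $u$ uniform on the unit sphere of $\R^j$, let $v=\sum_iu_i\sqrt{\alpha_i}\,v^i$. By Cauchy--Schwarz and Observation \ref{obs},
\[
\sum_i\alpha_iu_i^2\le\Big(\sum_i\alpha_i^2u_i^2\Big)^{1/2}=(-v^\top Mv)^{1/2}\le\sqrt\theta\,|v|_M .
\]
Rotation invariance gives $\E|v_a|=\sqrt{\gamma_j/j}\,\big(\sum_i\alpha_i(v^i_a)^2\big)^{1/2}$. Taking expectations and using Cauchy--Schwarz again,
\[
\frac Sj\le\sqrt{\frac{\theta\gamma_j}j}\sum_a\sqrt{M_{aa}}\Big(\sum_i\alpha_i(v_a^i)^2\Big)^{1/2}\le\sqrt{\frac{\theta\gamma_j}{j}\,S\tr M}.
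\]
Hence $-\bar\lambda_j\le S/j\le\gamma_j\theta\tr M$. This also proves the second claim for the trace.

Now let $F$ be a norm with $F(M)=1$. We may assume $\alpha=-\bar\lambda_j>0$. The other $n-j$ eigenvalues have average $(\tr M+j\alpha)/(n-j)\ge\alpha\beta_j$. Averaging within the two groups gives $1\ge\alpha f(-1,\dots,-1,\beta_j,\dots,\beta_j)$. \qed

\section{Proof of Theorem \ref{thm:sharp}}
Throughout, $\eta>0$ is small and fixed, and we let $\eta\to0$ after $n\to\infty$. In both constructions, $P$ is the projection onto the subspace $V\subseteq\R^m$ of Lemma \ref{lem:subspace}. For $y\in\R^m$ we write $v=Py$ and $w=y-v$. Note that $m=o(k)$ and $rm/n\to1$.

\subsection{Part (a)}
By Theorem \ref{thm:main}, we only need a construction. Take $h(s)=|s|$ and $\gamma=(\sqrt{\gamma_j}-\eta)^2$. Then
$\sqrt{\gamma m}\,\|v\|\le\|v\|_1\le\|y\|_1+\sqrt m\,\|w\|$, so
\[
\gamma m\|v\|^2\le(1+\eta)\|y\|_1^2+(1+\eta^{-1})m\|w\|^2 .
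\]
Therefore
\[
B=\frac mk\Big(\frac{I-P}\eta-\frac{\gamma P}{1+\eta}\Big)
\]
satisfies the hypothesis of Lemma \ref{lem:blow}. The matrix $B^\sharp\in\Sk$ has trace at most $n(1+\frac m{k\eta})=(1+o(1))n$, and
\[
\lambda_j(B^\sharp)=1-\frac{rm}{k}\frac\gamma{1+\eta}=-(1+o(1))\frac nk\frac\gamma{1+\eta}.
\]
Since $k\theta\to1$, part (a) follows.

\subsection{The construction for part (b)}
Let $t$ attain the maximum defining $\psi(p)$. Take $h(s)=(t-|s|)_+^2$ and $H=\E h(g)$. Since $\xi_j\to g$ in distribution, $\E h(\xi_j)\le H+\eta$ for large $j$. Put
\[
\psi'=\Big(1-\frac k{rm}\Big)t^2-(1+\eta)(H+2\eta)=\psi(p)-O(\eta)+o(1).
\]
Let $x\in\R^n$ have at most $k$ nonzero entries, and let $y=Tx$. Let $\pi_a\in[0,1]$ be the fraction of block $a$ that lies in the support of $x$. Then $\sum_a\pi_a\le k/r$ and $r\|x\|^2\ge\sum_ay_a^2/\pi_a$, with $0/0=0$. Minimizing over $\pi_a\in[0,1]$ shows that $y_a^2/\pi_a+t^2\pi_a\ge y_a^2+t^2-h(y_a)$. Thus
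\[
r\|x\|^2\ge\|y\|^2+(m-k/r)t^2-\sum_ah(y_a).
\]
As $\sqrt h$ is $1$-Lipschitz, $h(y_a)\le(1+\eta)h(v_a)+(1+\eta^{-1})w_a^2$. If $\|v\|^2=m$, we obtain
\[
r\|x\|^2\ge(1+\psi')\|v\|^2-\|w\|^2/\eta .
\]
This inequality is homogeneous in $x$ and trivial when $v=0$, so it holds for all such $x$. It says that $B^\sharp\in\Sk$ for $B=\frac1r\big(\frac{I-P}\eta-(1+\psi')P\big)$. We have $\lambda_j(B^\sharp)=-\psi'$ and $\tr B^\sharp\le n+m/\eta$. Hence $\liminf n\,m_j(n,k)\ge\psi(p)$.

\subsection{The upper bound in part (b)}
We refine the random sparsification of \cite[Theorem 2]{BDMS}. Let $M\in\Sk$ with $\tr M=n$. Let $v^1,\dots,v^j$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$, and let $v=j^{-1/2}\sum_ig_iv^i$ with independent standard normal $g_i$. Put $X_a=\sqrt{nM_{aa}}\,|v_a|$. Then $X_a$ is distributed as $s_a|g|$, where $s_a=(nM_{aa}\E v_a^2)^{1/2}$. Cauchy--Schwarz gives
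\[
\frac1n\sum_as_a\le1,\qquad\frac1n\sum_aX_a\le\|v\| .
\]
Let $\pi_a=\min\{1,X_a/t\}$, where $t$ is the least number with $t\ge\eta$ and $\frac1n\sum_a\E\pi_a\le p-\eta$. Then $t\le1/(p-\eta)$. Given $v$, choose the $x_a$ independently, with $x_a=v_a/\pi_a$ with probability $\pi_a$ and $x_a=0$ otherwise. If $\pi_a=0$, then $v_a=0$ or row $a$ of $M$ vanishes. Hence
\[
\E\,x^\top Mx=\bar\lambda_j(M)+R,\qquad R=\frac1n\sum_a\E\,X_a(t-X_a)_+ .
\]

If $t=\eta$, then $R\le\eta^2$. Otherwise $\frac1n\sum_a\E\pi_a=p-\eta$. We have $X_a(t-X_a)_+=t^2(1-\pi_a)-(t-X_a)_+^2$, and $s\mapsto\E(t-s|g|)_+^2$ is convex and nonincreasing. By Jensen's inequality,
\[
R\le(1-p+\eta)t^2-\E(t-|g|)_+^2\le\psi(p-\eta).
\]

It remains to show that $\E\,x^\top Mx\ge-o(1)$, uniformly in $M$. The average $\frac1n\sum_a\pi_a$ is a $(t\sqrt j)^{-1}$-Lipschitz function of $(g_1,\dots,g_j)$. By (P4), the fraction of nonzero entries of $x$ has variance at most $1/n+1/(\eta^2j)$. Its mean is at most $p-\eta$. So with probability $1-o(1)$ the vector $x$ has at most $k$ nonzero entries, and then $x^\top Mx\ge0$. In all cases,
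\[
|x|_M\le n^{-1/2}\sum_a\max\{X_a,t\}\le\sqrt n\,(t+\|v\|),
\]
and Observation \ref{obs} gives $x^\top Mx\ge-n\theta(t+\|v\|)^2$. Since $n\theta$, $t$ and $\E\|v\|^4$ are bounded, Cauchy--Schwarz finishes the proof. \qed

\section{Proof of Theorem \ref{thm:order} and Corollary \ref{cor:dist}}
\subsection{Proof roadmap}
We apply Observation \ref{obs} to a combination of two random vectors. The first is supported on $k$ random coordinates. The second is built from Riesz products, and puts its weight on the rare coordinates that correlate strongly with the first. This choice produces the factor $\Lambda(j)$. The resulting inequality has an error term involving $M_+$, which we control by Lemma \ref{lem:pivot}. The matching examples come from Lemma \ref{lem:blow} and restricted isometries, whose connection with $\Sk$ was found in \cite{BDMS}.

\subsection{The main inequality}
\begin{lemma}\label{lem:key}
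Let $M\in\Sk$ and $0<L\le k$. Let $W\in\Sym_n$ be nonzero, with range contained in the range of $M_-$. Then
\[
-\sqrt{kL}\,\frac{\langle M,W\rangle}{\|W\|_F}\le9\tr M+k\,e^{3L}\,\|M_+\|_F\frac{\|W^2\|_F}{\|W\|_F^2}.
\]
\end{lemma}
\begin{proof}
Scale so that $\tr M=1$ and $\|W\|_F=1$. Let $w_b$ be column $b$ of $W$, let $r_b=\|w_b\|$, and let $t=\sqrt{L/k}\le1$. Choose $a\in[n]$ with probability $M_{aa}$, and let $\zeta=\pm\mathbf e_a/\sqrt{M_{aa}}$ with an independent uniform sign. Then $|\zeta|_M=\zeta^\top M\zeta=1$. Row $a$ of $W$ vanishes whenever $M_{aa}=0$, so $\E[\zeta\zeta^\top]w_b=w_b$.

For $r_b>0$ define
\[
\phi_b=\langle\zeta,w_b\rangle/r_b,\qquad\chi_b=|\phi_b|-\E|\phi_b|,\qquad q_b^\pm(\zeta)=1+t\chi_b\pm t\phi_b .
\]
Here $\phi_b$ is odd in $\zeta$, $\chi_b$ is even, and $\E\chi_b^2\le\E\phi_b^2=1$. Consequently
\[
q_b^\pm\ge1-t\,\E|\phi_b|\ge0,\qquad\E q_b^\pm=1,\qquad\E[q_b^\pm\zeta]=\pm tw_b/r_b .
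\]
Take independent copies $\zeta_1,\dots,\zeta_k$ of $\zeta$, put $Z_b^\pm=\prod_{i=1}^kq_b^\pm(\zeta_i)$, and set
\[
x=\frac1k\sum_i\zeta_i,\qquad y_b=r_b\frac{Z_b^+-Z_b^-}2,\qquad s=1+\sum_b\sqrt{M_{bb}}\,r_b\frac{Z_b^++Z_b^-}2 .
\]
Terms with $r_b=0$ are taken to be zero. We have $s\ge1$, $|x|_M\le1$ and $|y|_M\le s$. Apply Observation \ref{obs} to $sx+y$ and divide by $s$:
\begin{equation}\label{eq:test}
-2x^\top My\le s\,x^\top Mx+4\theta s+y^\top M_+y .
\end{equation}
We now take the expectation of each term.

First, $\E[y_bx]=tw_b$, so $\E\,x^\top My=t\langle M,W\rangle$.

Next, $\sum_b\sqrt{M_{bb}}\,r_b\le1$ gives $\E s\le2$. We have $\E\,x^\top Mx=1/k$. Since $w_b^\top Mw_b\le0$, also
\[
\E[Z_b^\pm\,x^\top Mx]=\frac1k+\Big(1-\frac1k\Big)t^2\,\frac{w_b^\top Mw_b}{r_b^2}\le\frac1k .
\]
So the first two terms on the right of \eqref{eq:test} have total expectation at most $2/k+8\theta\le18/k$.

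Finally, let $\rho=\E\phi_b\phi_{b'}=(W^2)_{bb'}/(r_br_{b'})$ and $\kappa=\E\chi_b\chi_{b'}$. Both lie in $[-1,1]$, and $\E\chi_b\phi_{b'}=0$ by parity. Independence gives
\[
\E\,y_by_{b'}=\frac{r_br_{b'}}2\big[(1+t^2\kappa+t^2\rho)^k-(1+t^2\kappa-t^2\rho)^k\big].
\]
By the mean value theorem,
\[
|\E\,y_by_{b'}|\le r_br_{b'}\,kt^2|\rho|(1+2t^2)^{k-1}\le Le^{2L}|(W^2)_{bb'}| .
\]
Therefore $\E\,y^\top M_+y\le e^{3L}\|M_+\|_F\|W^2\|_F$. Multiplying the expectation of \eqref{eq:test} by $k/2$ proves the lemma.
\end{proof}

\subsection{The bounds in Theorem \ref{thm:order}}
For $j\le k$, the first claim follows from \eqref{eq:old}. Let $j>k$ and $\tr M=1$, and take $M'$ from Lemma \ref{lem:pivot}(i). Let $P$ project onto the span of eigenvectors for the negative numbers among $\lambda_1(M'),\dots,\lambda_j(M')$. Then $-j\bar\lambda_j(M)\le-\langle M',P\rangle$, and we may assume $P\ne0$. Apply Lemma \ref{lem:key} to $M'\in\mathcal S^{n,k'}$ with $W=P$ and $L=\Lambda(j)/6\le k'$. Since $e^{3L}\le\sqrt{ej/k}$, we get
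\[
-\sqrt{k'L}\,\langle M',P\rangle\le9\sqrt j+k'e^{3L}\sqrt{2/k}\le(9+\sqrt{2e})\sqrt j .
\]
The first claim follows, because $k'L\ge k\Lambda(j)/12$ and $\sqrt{12}\,(9+\sqrt{2e})<40$.

If $F$ is a norm and $\alpha=-\bar\lambda_j(M)>0$, then $F(M)\ge\alpha\varphi(j)$. Also $F(M)\ge\varphi(n)\tr M/n\ge\alpha\varphi(n)/(40n\omega_j)$. Together these give the upper bound for $F$.

\subsection{The examples in Theorem \ref{thm:order}}
We may assume $\delta\le1/2$.

\begin{lemma}\label{lem:gram}
There is $K=K(\delta)\ge2$ with the following property. For all integers $\kappa\ge1$ and $m\ge K\kappa$, there is a PSD matrix $A\in\Sym_m$ with unit diagonal, rank at most $\delta m$ and $\|A\|\le K$, such that
\[
\|A|_S-I\|\le\Delta:=K\sqrt{\frac\kappa m\min\Big\{\kappa,\log\frac{em}\kappa\Big\}}\qquad\text{whenever }|S|=\kappa+1 .
\]
\end{lemma}
\begin{proof}
Let $N$ be the power of $4$ in $(\delta m/4,\delta m]$. If $\kappa\le\log(em/\kappa)$, let $A$ be the Gram matrix of $m$ vectors taken from $\lceil m/N\rceil$ of the bases in (P3). There are enough bases when $K$ is large. Then $\|A\|\le\lceil m/N\rceil$ and $\|A|_S-I\|\le\kappa/\sqrt N$.

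Otherwise, let $A=\Gamma^\top\Gamma/N$ for a random $N\times m$ sign matrix $\Gamma$. Apply (P1) to $\Gamma$ with $t^2=2$, and to each set of $\kappa+1$ columns with $t^2=2+\log\binom m{\kappa+1}\le C\kappa\log(em/\kappa)$. The total failure probability is at most $4e^{-2}<1$. In each application $\epsilon\le C/\sqrt\delta$, so $\max\{\epsilon,\epsilon^2\}\le C\epsilon/\sqrt\delta$, and the bounds follow.
\end{proof}

Fix an integer $K'\ge K$, depending only on $\delta$, such that $\Delta\le1/4$ whenever $m\ge K'\kappa$. There are two cases.

\begin{enumerate}
\item $n\ge2K'k$. Put $\kappa=\min\{j,k\}$ and $m=\min\{n,K'j\}$. Then $m\ge K'\kappa$ and $(1-\delta)m\ge j$. The matrix $B=I+(A-I)/\Delta$ lies in $\mathcal S^{m,\kappa+1}$ and has unit diagonal. By Observation \ref{obs}, $y^\top By\ge-\|y\|_1^2/\kappa$ for all $y$. Hence $M=(\frac\kappa kB)^\sharp\in\Sk$.

Let $\rho=r\kappa/k$. If $j\ge k$, then $\rho=r\asymp_\delta n/j$ and $\Delta\asymp_\delta\sqrt{k\Lambda(j)/j}$. If $j<k$, then $m=K'j$, so $n/(2K'k)\le\rho\le n/k$ and $\Delta\asymp_\delta1$. In both situations, $\rho\ge1$ and $\rho/\Delta\asymp_\delta n\omega_j$. The kernel of $A$ has dimension at least $j$, so
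\[
\lambda_j(M)=1+\rho-\rho/\Delta\le-\rho/(2\Delta),\qquad\tr M=n+\rho m\le2n .
\]
Moreover, $M-I$ has rank at most $K'j$ and norm at most $(K+1)\rho/\Delta$. Thus $F(M)\le\varphi(n)+K'(K+1)(\rho/\Delta)\varphi(j)$ for every norm $F\in\mathcal F$. These estimates give the claimed orders.

\item $n<2K'k$. Now $\omega_j\asymp_\delta1/n$. We use the robustness of Gaussian frames to erasures, due to Wang \cite{Wang}, and include a proof. Let $\Gamma$ be an $n\times j$ standard Gaussian matrix and $d=n-k\ge j+\delta n$. By (P1), $\|\Gamma\|\le C_0\sqrt n$ with probability at least $1/2$, for an absolute constant $C_0\ge1$. Let $0<\epsilon<1$. For a unit vector $u$ and $|S|=d$, bounding the Gaussian density by its maximum gives
\[
\Pr\big(\|(\Gamma u)_S\|\le\epsilon\sqrt n\big)\le(en/d)^{d/2}\epsilon^d\le e^{n/2}\epsilon^d .
\]
The sum over all $S$ and an $\frac\epsilon{2C_0}$-net is at most $(20C_0\epsilon^\delta)^n$, which is below $1/2$ for small $\epsilon=\epsilon(\delta)$. So some $\Gamma$ satisfies $\|\Gamma\|\le C_0\sqrt n$ and $\|(\Gamma u)_S\|\ge\epsilon\sqrt n/2$ for all unit $u$ and all $S$ of size $d$.

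Let $P$ project onto its range, and put $\eta=(\epsilon/2C_0)^2$. Every $k\times k$ principal submatrix of $P$ has norm at most $1-\eta$. Hence $M=(1-\eta)I-P\in\Sk$. It has $\lambda_j(M)=-\eta$ and $F(M)\le\varphi(n)$ for all $F\in\mathcal F$, as required. \qed
\end{enumerate}

\subsection{Proof of Corollary \ref{cor:dist}}
Write $\Lambda=\Lambda(n)$. We have $1-d(n,k)\asymp1-d(n,k)^2$, and the latter is the minimum of $\|M_+\|_F^2/\|M\|_F^2$ over nonzero $M\in\Sk$.

Let $\|M\|_F=1$, $\sigma=\|M_+\|_F$ and $\tau=\|M_-\|_F$. If $\sigma^2\ge\frac12\sqrt{k/n}$, then $\sigma^2\ge k\Lambda/(4n)$, because $\Lambda\le2\sqrt{n/k}$. Otherwise $\tau^2\ge1/2$ and $\sigma/\tau\le(k/n)^{1/4}$. Apply Lemma \ref{lem:key} with $W=M_-$ and $L=\Lambda/12$. By \eqref{eq:old}, $\|W^2\|_F\le\frac2k\tau\tr M$, so
\[
\sqrt{k\Lambda/24}\le\tau\sqrt{kL}\le(9+2e^{3L}\sigma/\tau)\tr M\le12\tr M\le12\sqrt n\,\sigma .
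\]
In both cases $\sigma^2\ge k\Lambda/(3456n)$.

For the reverse bound, we may assume that $k\Lambda/n$ is below a small absolute constant. If $\Lambda=k$, take $G(n,k)$, whose ratio is at most $(n-1)k^2/(n-k)^2\le4k^2/n$. Otherwise let $m=\lceil k\Lambda\rceil$ and $A=\Gamma^\top\Gamma/m$, for a random $m\times n$ sign matrix $\Gamma$. By (P1) and a union bound, we can arrange that all $k\times k$ principal submatrices of $A$ have norm at most an absolute constant $C_1$. Then $M=C_1I-A\in\Sk$ and $\|M_+\|_F\le C_1\sqrt n$. Since $A$ has trace $n$ and rank at most $m$, we have $\|M\|_F\ge n/\sqrt m-C_1\sqrt n\ge n/(2\sqrt m)$. The ratio is at most $4C_1^2m/n$. \qed

\section{Proof of Theorem \ref{thm:gap}}
The set $\mathcal K$ contains the standard simplex, so \eqref{eq:old} gives $\operatorname{gap}(n,k)\le1+n\theta$. This settles the case $k>n/10$. From now on let $k\le n/10$, $N=\lfloor n/2\rfloor$ and $\Lambda=\Lambda(n)$.

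\subsection{The lower bound}
Let $b=N/(4k)$ and $(1+2s-bs^2)^N=\sum_\ell a_\ell s^\ell$. Differentiating gives
\[
(\ell+1)a_{\ell+1}=2(N-\ell)a_\ell-b(2N-\ell+1)a_{\ell-1}.
\]
If $\ell\le k$ and $\ell a_\ell\ge Na_{\ell-1}>0$, the right side is at least $(\frac32N-2b\ell)a_\ell\ge Na_\ell$. Since $a_0=1$ and $a_1=2N$, induction shows that $a_0,\dots,a_k>0$.

Put $t=\sqrt{1+b}$. Let $x$ have $N$ entries $(1+t)/n$, $N$ entries $(1-t)/n$, and one entry $1/n$ if $n$ is odd. Then $\prod_i(1+snx_i)=(1+2s-bs^2)^N(1+s)^{n-2N}$, so $x\in\mathcal H$.

By Theorem \ref{thm:order} and convexity, any $N$ coordinates of a point of $\mathcal K$ have average at least $-40\omega_N$. For $\rho=\operatorname{gap}(n,k)$, this gives $t/\rho\le1+40n\omega_N\le41n\omega_N$. Hence $\rho\ge N\sqrt{\Lambda(N)}/(82n)\ge c\sqrt\Lambda$.

\subsection{The upper bound}
Let $y_1\ge\dots\ge y_n$ have sum zero, and put $h=\max_{z\in\mathcal K}\langle z,y\rangle\ge y_1$. By separation and symmetry, it suffices to show that $\langle x,y\rangle\le C\sqrt\Lambda\,h$ for $x\in\mathcal H$.

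For $i\le N$ let $d_i=y_i-y_{n+1-i}$. These numbers are nonnegative and nonincreasing. Let $d'\in\R^N$ be obtained from $d$ by setting the first $k$ entries to zero. The median $\nu=y_{N+1}$ satisfies $|\nu|\le y_1$, because $\sum_iy_i=0$.

Take $x'$ from Lemma \ref{lem:pivot}(ii), and put $z_i=\min\{x_i',3/k\}$. By \eqref{eq:old}, $x_i'\ge-1/(k'-1)\ge-3/k$. So $\|z\|_\infty\le3/k$ and $\|z\|^2\le2/k$. Also $\sum_i(x_i'-z_i)\le\frac k3\|x'\|^2\le1$, so $|e_1(z)|\le1$. Thus $x-z$ is nonnegative with sum at most $2$, and
\begin{equation}\label{eq:split}
\langle x,y\rangle\le2y_1+|\nu|+\sum_i|z_i||y_i-\nu|\le3h+\frac3k\sum_{i\le k}d_i+\sqrt{\frac2k}\,\|d'\| .
\end{equation}

Theorem \ref{thm:order} gives $m_k(n,k)\ge c/k$. Averaging coordinates, we find a point $(\beta,\dots,\beta,-\alpha,\dots,-\alpha)\in\mathcal K$ with $k$ negative entries, where $\alpha\ge c/k$ and $\beta>0$. Its inner product with $y$ is $-(\alpha+\beta)\sum_{i\le k}y_{n+1-i}$. Together with $y_1\le h$, this yields
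\begin{equation}\label{eq:head}
d_k\le\frac1k\sum_{i\le k}d_i\le Ch .
\end{equation}
It remains to prove that $\|d'\|\le C\sqrt{k\Lambda}\,h$. We may assume $d'\ne0$.

Suppose that all $k\times k$ submatrices of $Q\in\R^{N\times N}$ have norm at most $1$. Then $\frac1n\left(\begin{smallmatrix}I&Q\\Q^\top&I\end{smallmatrix}\right)$, with an extra diagonal entry $1/n$ if $n$ is odd, lies in $\Sk$ and has trace one. Its eigenvalues are $(1\pm\sigma_i(Q))/n$, and possibly $1/n$. So for all orthogonal $U,V$,
\begin{equation}\label{eq:vn}
nh\ge\sum_i\sigma_i(Q)d_i\ge\langle Q,Y\rangle,\qquad Y=U\diag(d')V^\top .
\end{equation}
Choose $U,V$ independently and uniformly. Let $g,g'$ be independent standard Gaussian vectors in $\R^N$, and let $Z=\sum_id_i'g_ig_i'$. For fixed unit vectors $u,v$, the variable $Z$ is distributed as $R\cdot u^\top Yv$, where $R$ is an independent copy of $\|g\|\|g'\|$. Note that $N/2\le\E R\le N$. There are two cases.

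\begin{enumerate}
\item $\Lambda=k$. We have $\E Z^2=\|d'\|^2$ and $\E Z^4\le9\|d'\|^4$, so H\"older's inequality gives $\E|Z|\ge\|d'\|/3$. Hence $\E|Y_{ab}|\ge\|d'\|/(3N)$. Take $Q_{ab}=\operatorname{sgn}(Y_{ab})/k$ in \eqref{eq:vn} and average. This gives $\|d'\|\le9kh=9\sqrt{k\Lambda}\,h$.

\item $\Lambda=\log(en/k)$. For $0<s\le1/(2d_k)$, Jensen's inequality gives
\[
\E\exp\big(s\,\E R\cdot u^\top Yv\big)\le\E e^{sZ}=\prod_i\big(1-s^2(d_i')^2\big)^{-1/2}\le e^{s^2\|d'\|^2}.
\]
Take $\tau=8k\Lambda$ and $s=\min\{\sqrt\tau/\|d'\|,1/(2d_k)\}$. By Markov's inequality, $u^\top Yv\le\frac4N(\sqrt\tau\|d'\|+\tau d_k)$ except with probability $e^{-\tau}$. By (P2), it takes at most $\binom Nk^212^{2k}<e^\tau$ pairs $(u,v)$ to control all $k\times k$ submatrices. So for some $Y$, all of these have norm at most $\Delta=\frac8N(\sqrt\tau\|d'\|+\tau d_k)$. Taking $Q=Y/\Delta$ in \eqref{eq:vn} and using \eqref{eq:head},
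\[
\|d'\|^2\le Ch\big(\sqrt{k\Lambda}\,\|d'\|+k\Lambda h\big).
\]
Therefore $\|d'\|\le C\sqrt{k\Lambda}\,h$.
\end{enumerate}
Substituting this bound and \eqref{eq:head} into \eqref{eq:split} completes the proof. \qed

\end{document}
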